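# Sharp parameter conditions for regularized penalty methods in ill-posed elliptic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the prox-regularized penalty methods of Hettich, Kaplan and Tichatschke for convex linear-quadratic elliptic problems with distributed control, a bounded control set and Slater's condition. Their weak convergence theorem requires $\sum\sqrt{r_i}<\infty$, where $1/r_i$ is the penalty weight. For the one-step method with summable errors we obtain necessary and sufficient conditions for weak convergence on the whole problem class. Without state constraints the condition is $\sum r_i^2<\infty$. With state constraints, convergence holds for every ordering of the parameters if and only if the sums $\sum_{\rho^2<r_i\le\rho}r_i$ are bounded, and for nonincreasing parameters if and only if $r_i=O(1/i)$. The convergence results extend to the multi-step method under conditions on its tolerances that do not involve the problem data.

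**Keywords:** distributed control, elliptic equations, prox-regularization, penalty parameters, state constraints.

## 1. Introduction

An elliptic control problem without a control cost may have many solutions, and they need not depend stably on the data. We consider states governed by

$$Ay=-\sum_{i,j=1}^n\partial_i(a_{ij}\partial_jy)+a_0y \tag{1}$$

on a bounded domain $\Omega\subset\mathbb R^n$ of class $C^2$, with homogeneous Dirichlet conditions. The coefficients belong to $C^2(\overline\Omega)$, the matrix $(a_{ij})$ is uniformly positive definite, and $a_0\ge0$.

Penalization of the state equation makes state and control independent variables (Lions, 1968, Bergounioux, 1992). Hettich, Kaplan, Tichatschke (1997) stabilized this approach by a proximal term in the control. For each penalty weight $1/r_i$ they perform either one proximal step, or proximal steps until the control moves by at most $\delta_i$. Each step has accuracy $\epsilon_i$. Their Theorem 1 gives weak convergence if

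$$\sum_i\sqrt{r_i}<\infty,\qquad \sum_i\epsilon_i<\infty. \tag{2}$$

In the multi-step case it also requires an inequality which forces $\delta_i^2\ge c\,(r_i+\epsilon_i)$, with $c>0$ depending on the data.

The later general theory of prox-penalization leads, for quadratic penalties, to the condition $\sum r_i<\infty$ (Attouch, Czarnecki, 2010, Attouch, Czarnecki, Peypouquet, 2011). We show that this condition is still too strong, and we determine the exact conditions in three situations. The improvements have different sources:

- Without state constraints, penalization lowers the minimal value and the value at an optimal control by the same amount, up to $O(r^2)$.
- With state constraints, the error in the minimal value, divided by $r$, is monotone in $r$. Only its increments have to be summed.
- For nonincreasing parameters, an average of earlier iterates gives a still better comparison point.

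Section 2 specifies the problem. Section 3 contains the methods, the convergence theorem and its converse. The former is proved in Section 4, and the latter by the examples of Section 5.

## 2. Statement of the problem

Let $H=L_2(\Omega)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Equip $Y=H^2(\Omega)\cap H_0^1(\Omega)$ with the norm $\|Ay\|$. By elliptic regularity, $A$ maps $Y$ isometrically onto $H$. Put $X=Y\times H$.

The data are $f,\kappa_d\in H$, a bounded linear operator $C:H_0^1(\Omega)\to H$, a bounded closed convex set $U_{ad}\subset H$, and a closed convex set $G\subset Y$. Write $y(u)=A^{-1}(f+u)$.

**Problem P.** *Minimize $J(u)=\|Cy(u)-\kappa_d\|^2$ subject to $u\in U_{ad}$ and $y(u)\in G$, under the assumption*

$$y(\tilde u)\in\operatorname{int}G\quad\text{for some }\tilde u\in U_{ad}. \tag{3}$$

The optimal set $U^*$ is non-empty, closed and convex. Let $J^*$ be the optimal value and $R=\operatorname{diam}U_{ad}$. Define $F(w)=J(w)$ if $y(w)\in G$, and $F(w)=+\infty$ otherwise. This functional is nonnegative, convex and lower semicontinuous on $H$.

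Apart from feasibility, we use (3) only through the following classical consequence.

**Proposition 1.** *There is $L\ge0$ such that*

$$F(w)\ge J^*-L\|w-u\|\qquad(w\in H,\ u\in U_{ad}). \tag{4}$$

## 3. The methods and their convergence

Throughout, $0<r_i<1$, $r_i\to0$, $\epsilon_i\ge0$, $\delta_i>0$ and $u^0\in U_{ad}$. Step $i$ starts from $u^{i,0}=u^{i-1}$. In its substep $s\ge1$, let $(\bar y^{i,s},\bar u^{i,s})$ minimize

$$\Psi_{i,s}(y,u)=\|Cy-\kappa_d\|^2+\frac1{r_i}\|Ay-f-u\|^2+\|u-u^{i,s-1}\|^2 \tag{5}$$

on $G\times U_{ad}$. One computes $(y^{i,s},u^{i,s})\in G\times U_{ad}$ with

$$\|\nabla\Psi_{i,s}(y^{i,s},u^{i,s})-\nabla\Psi_{i,s}(\bar y^{i,s},\bar u^{i,s})\|_{X'}\le\epsilon_i. \tag{6}$$

After $s(i)$ substeps one sets $u^i=u^{i,s(i)}$.

**Method 1** (one-step regularization). *Take $s(i)=1$.*

**Method 2** (multi-step regularization). *Let $s(i)$ be the first $s$ with $\|u^{i,s}-u^{i,s-1}\|\le\delta_i$.*

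We say that a method *converges* if all the pairs $(y^{i,s},u^{i,s})$, in the order of computation, converge weakly in $X$ to $(y(u^*),u^*)$ for some $u^*\in U^*$.

The substitution $w=Ay-f$ eliminates the state. For $r>0$ put

$$\Phi_r(u)=\min_{w\in H}\Big\{F(w)+\frac1r\|w-u\|^2\Big\},\qquad T_rv=\operatorname*{argmin}_{u\in U_{ad}}\{\Phi_r(u)+\|u-v\|^2\}. \tag{7}$$

Then $\bar u^{i,s}=T_{r_i}u^{i,s-1}$, and the proximal mapping $T_r$ is nonexpansive.

**Proposition 2.** *Condition (6) implies*

$$\|(y^{i,s},u^{i,s})-(\bar y^{i,s},\bar u^{i,s})\|_X\le\tfrac32\epsilon_i,\qquad\|u^{i,s}-\bar u^{i,s}\|\le\epsilon_i. \tag{8}$$

*In Method 2, $s(i)$ is finite whenever $\delta_i>2\epsilon_i$.*

**Theorem 1.** *Let $\sum\epsilon_i<\infty$. Method 1 converges for Problem P in each of the following cases:*

- **(A)** *$G=Y$ and $\sum_i r_i^2<\infty$;*
- **(B)** *$\displaystyle\sup_{0<\rho<1}\ \sum_{i:\ \rho^2<r_i\le\rho}r_i<\infty$;*
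- **(C)** *$\{r_i\}$ is nonincreasing and $\sup_i i\,r_i<\infty$.*

*Method 2 converges in the same cases if all $s(i)$ are finite and, respectively,*

- **(A′)** *$\sum_i(r_i^2+\epsilon_i)^2/\delta_i^2<\infty$;*
- **(B′)** *$\sum_i(r_i+\epsilon_i)^2/\delta_i^2<\infty$;*
- **(C′)** *$\inf_i\delta_i/r_i>0$, and $\epsilon_i=O(r_i^{1+\nu})$ for some $\nu>0$.*

In the converse, all substeps are solved exactly, and *diverges* means that the controls have no weak limit.

**Theorem 2.** *Let $\Omega$, $A$, $\{r_i\}$ and $\{\delta_i\}$ be given.*

- **(a)** *If $\sum r_i^2=\infty$, there is an instance of Problem P with $G=Y$ on which both methods diverge.*
- **(b)** *If (B) fails, there is an instance on which Method 1 diverges after a suitable rearrangement of $\{r_i\}$.*
- **(c)** *If $\{r_i\}$ is nonincreasing and $\sup i\,r_i=\infty$, there is an instance on which both methods diverge. If $\inf\delta_i/r_i=0$, there is an instance on which Method 2 diverges.*
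- **(d)** *If (3) is replaced by mere feasibility, there is always an instance on which both methods diverge.*

*In each case $u^0\in U_{ad}$ is arbitrary; the rearrangement in (b) may depend on it.*

Thus, for Method 1 and the whole problem class, (A) is exact without state constraints, (B) is exact for convergence in every order, and (C) is exact among nonincreasing sequences. For nonincreasing $r_i$ and exact substeps, Method 2 converges on all instances if and only if $r_i=O(1/i)$ and $r_i=O(\delta_i)$.

**Remark 1.** The hypotheses of Hettich, Kaplan, Tichatschke (1997) imply (B) and (B′). For $r_i=(i+1)^{-\theta}$ they require $\theta>2$. The exact range for Method 1 is $\theta\ge1$ with state constraints and $\theta>1/2$ without them. A sequence $r_i\sim1/(i\log i)$ may be used in any order. The sequence $1/(i+1)$ always gives convergence, whereas some of its rearrangements do not.

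The closest general results known to us are those of Attouch, Czarnecki, Peypouquet (2011) and, in continuous time, Attouch, Cabot, Czarnecki (2018). They cover general penalties and regularize all variables. In our notation, the key hypothesis of the latter paper becomes
$$\sum_i\big(J^*-\min_{U_{ad}}\Phi_{r_i}\big)<\infty.$$
By the monotonicity proved in Section 4.3, this means $\sum r_i<\infty$ unless all terms vanish. Each of (A), (B), (C) admits sequences that violate it. The results of Boţ, Chenchene, Csetnek, Hulett (2025) under Hölderian growth likewise stop short of the critical exponent.

Theorem 2 concerns the problem class as a whole. Additional structure may allow slower parameters; see Cominetti, Courdurier (2002) for finite-dimensional programs. We make no claim about strong convergence of the controls or about unbounded $U_{ad}$.

## 4. Proofs

### 4.1. Basic estimates

**Proof of Proposition 1.** By (3), $F\le M<\infty$ on a closed ball of radius $\varrho>0$ about $\tilde u$. Let $\tau=\|w-u\|$; we may assume $\tau>0$. With $\theta=\tau/(\tau+\varrho)$,
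$$(1-\theta)w+\theta\Big(\tilde u+\frac\varrho\tau(u-w)\Big)=(1-\theta)u+\theta\tilde u\in U_{ad}.$$
Hence $J^*\le(1-\theta)F(w)+\theta M$. This is (4) with $L=(M-J^*)/\varrho$. ∎

For $u=T_rv$ and $z\in U_{ad}$, optimality gives

$$\Phi_r(u)-\Phi_r(z)\le2(v-u,u-z)=\|v-z\|^2-\|u-z\|^2-\|u-v\|^2. \tag{9}$$

Write $u-z=(u-\hat z)+(\hat z-z)$ and apply Young's inequality. For all $\hat z\in H$ and $\lambda>0$ we get

$$\Phi_r(u)-\Phi_r(z)+(1-\lambda^{-1})\|u-v\|^2\le\|v-\hat z\|^2-\|u-\hat z\|^2+\lambda\|z-\hat z\|^2. \tag{10}$$

Let $u^*\in U^*$ and $u\in U_{ad}$. If $w$ is the minimizer in (7) and $\tau=\|w-u\|$, then (4) gives

$$\Phi_r(u^*)\le J^*,\qquad\Phi_r(u)-J^*\ge\tau^2/r-L\tau\ge-L^2r/4. \tag{11}$$

**Proof of Proposition 2.** The first part follows Lemma 1 of Hettich, Kaplan, Tichatschke (1997). The quadratic part $Q$ of (5) satisfies
$$Q(y,u)\ge\|Ay-u\|^2+\|u\|^2\ge\max\{\|u\|^2,\tfrac13\|(y,u)\|_X^2\}.$$
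For the difference $d$ of the two pairs, (6) gives $2Q(d)\le\epsilon_i\|d\|_X$. This proves (8).

Now let $\delta_i>2\epsilon_i$ and $1<s<s(i)$. Then $\|\bar u^{i,s}-u^{i,s-1}\|\ge\delta_i-\epsilon_i$, and (9) with $z=\bar u^{i,s-1}$ yields

$$\Phi_{r_i}(\bar u^{i,s})\le\Phi_{r_i}(\bar u^{i,s-1})-\delta_i(\delta_i-2\epsilon_i). \tag{12}$$

Since $\Phi_{r_i}\ge0$, the number $s(i)$ is finite. ∎

Number all substeps consecutively by $k$. Denote their iterates by $(y_k,u_k)$ and $(\bar y_k,\bar u_k)$, and their values of $r_i$ and $\epsilon_i$ by $\rho_k$ and $e_k$.

An *exact sequence* is a sequence $v_k=T_{\rho_k}v_{k-1}$, $k>n$, with arbitrary $n$ and $v_n\in U_{ad}$. Call $\{\rho_k\}$ *admissible* if every exact sequence has two properties:

1. $v_k-v_{k-1}\to0$;
2. $\|v_k-u^*\|^2-\|v_k-u^{**}\|^2$ converges for all $u^*,u^{**}\in U^*$.

The next lemma combines the argument of Opial (1967) with the usual comparison of exact and perturbed orbits (cf. Alvarez, Peypouquet, 2010).

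**Lemma 1.** *If $\{\rho_k\}$ is admissible and $\sum e_k<\infty$, the method converges.*

**Proof.** For an exact sequence, let $w_k$ realize $\Phi_{\rho_k}(v_k)$. By (9) and (11),
$$F(w_k)+\|w_k-v_k\|^2/\rho_k\le J^*+2R\|v_k-v_{k-1}\|.$$
Thus $w_k-v_k\to0$, and every weak cluster point of $\{v_k\}$ lies in $U^*$. If $u^*$ and $u^{**}$ are two such points, then $(v_k,u^*-u^{**})$ converges, which forces $u^*=u^{**}$.

The exact sequence started at $u_n$ therefore has a weak limit $u_n^*\in U^*$. By nonexpansiveness it stays within $\zeta_n=\sum_{k>n}e_k$ of $\{u_k\}$. Hence all weak cluster points of $\{u_k\}$ lie within $\zeta_n$ of $u_n^*$. Since $\zeta_n\to0$, there is only one, and it belongs to $U^*$.

Finally, (9) gives $\|A\bar y_k-f-\bar u_k\|^2\le\rho_k(J^*+R^2)$. With (8), this shows $y_k-y(u_k)\to0$ in $Y$. ∎

Put $\Theta_i=\Phi_{r_i}-\min_{U_{ad}}\Phi_{r_i}$.

**Lemma 2.** *Let $\gamma_i\ge0$ and $\sum(\gamma_i+\epsilon_i)<\infty$. Suppose that for every $u^*\in U^*$ and every $i$ there is $z\in U_{ad}$ with*

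$$\Theta_i(z)+2\|z-u^*\|^2\le\gamma_i. \tag{13}$$

*Then Method 1 converges. So does Method 2 if all $s(i)$ are finite and $\sum(\gamma_i+\epsilon_i)^2/\delta_i^2<\infty$.*

**Proof.** For $u=T_{r_i}v$, inequality (10) with $\lambda=2$ and $\hat z=u^*$ gives

$$\Theta_i(u)+\tfrac12\|u-v\|^2+\|u-u^*\|^2\le\|v-u^*\|^2+\gamma_i. \tag{14}$$

Suppose that $\sum_i s(i)(\gamma_i+\epsilon_i)<\infty$. Then (14) shows that every exact sequence has square summable increments and convergent distances to each $u^*\in U^*$, so Lemma 1 applies. This settles Method 1.

For Method 2 put $n_i=s(i)-1$ and $\gamma_i'=\gamma_i+2R\epsilon_i$. For large $i$ we have $\epsilon_i\le\delta_i/4$. For $1\le s\le n_i$, inequality (12) and the stopping rule then give
$$\Theta_i(\bar u^{i,s})\ge\tfrac12(n_i-s)\delta_i^2,\qquad\|\bar u^{i,s}-u^{i,s-1}\|^2\ge\tfrac12\delta_i^2.$$
Moreover, $\|u^{i,s}-u^*\|^2\le\|\bar u^{i,s}-u^*\|^2+2R\epsilon_i$ for every $s$. Summing (14) over Step $i$, we obtain
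$$\tfrac14n_i^2\delta_i^2+\|u^i-u^*\|^2\le\|u^{i-1}-u^*\|^2+(n_i+1)\gamma_i'.$$
Since $n_i\gamma_i'\le n_i^2\delta_i^2/8+2(\gamma_i'/\delta_i)^2$, it follows that $\sum n_i^2\delta_i^2<\infty$. The Cauchy–Schwarz inequality now gives $\sum n_i(\gamma_i+\epsilon_i)<\infty$, as required. ∎

### 4.2. No state constraints

**Proof of Theorem 1, case (A).** Let $S=CA^{-1}$, $u^*\in U^*$ and $p=\nabla J(u^*)$. Then
$$F(w)=J^*+(p,w-u^*)+\|S(w-u^*)\|^2,$$
and $(p,u-u^*)\ge0$ for $u\in U_{ad}$. Hence $F(w)\ge J^*+(p,w-u)$, and so
$$\Phi_r(u)\ge J^*-\tfrac r4\|p\|^2\qquad(u\in U_{ad}).$$
On the other hand, the choice $w=u^*-rp/2$ in (7) gives
$$\Phi_r(u^*)\le J^*-\tfrac r4\|p\|^2+\tfrac{r^2}4\|Sp\|^2.$$
As $\nabla J$ is bounded on $U^*$, condition (13) holds with $z=u^*$ and $\gamma_i=\text{const}\cdot r_i^2$. Lemma 2 applies to both methods. ∎

### 4.3. State constraints, parameters in arbitrary order

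**Proof of Theorem 1, case (B).** By (11),
$$h(r):=\frac1r\Big(\min_{U_{ad}}\Phi_r-J^*\Big)\in[-L^2/4,\,0].$$
Let $r<r'$ and $\theta=r/r'$. Let $u'$ minimize $\Phi_{r'}$ on $U_{ad}$, with corresponding $w'$ in (7). For $u^*\in U^*$ put
$$z=(1-\theta)u^*+\theta u',\qquad w=(1-\theta)u^*+\theta w'.$$
Convexity of $F$ gives
$$\Phi_r(z)-J^*\le\theta\big(F(w')-J^*\big)+\frac{\theta^2}r\|w'-u'\|^2=r\,h(r').$$
In particular, $h$ is nondecreasing. Also $\|z-u^*\|\le\theta R$. Taking $r=r_i$ and $r'=r_i^{1/4}$, we obtain (13) with
$$\gamma_i=r_i\big(h(r_i^{1/4})-h(r_i)\big)+2R^2r_i^{3/2}=O(r_i).$$
Let $M$ be the supremum in (B), and let $\eta_n=2^{-2^n}$. For $n\ge2$,
$$\sum_{\eta_{n+1}<r_i\le\eta_n}\gamma_i\le M\big(h(\eta_{n-2})-h(\eta_{n+1})+2R^2\eta_n^{1/2}\big).$$
The right side is summable in $n$, because $h$ is bounded and monotone. Only finitely many $r_i$ exceed $\eta_2$. Thus $\sum\gamma_i<\infty$, and Lemma 2 applies to both methods. ∎

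### 4.4. State constraints, nonincreasing parameters

The next proof uses an energy of the familiar type "weighted value plus squared distance" (cf. Boţ, Chenchene, Csetnek, Hulett, 2025). Comparison with a running average of earlier iterates appears, for subgradient methods, in Zamani, Glineur (2023). Here the iterates and the penalty parameters are averaged together.

**Lemma 3.** *Every nonincreasing sequence with $\rho_k=O(1/k)$ is admissible.*

**Proof.** After shifting indices, consider an exact sequence starting at $v_0$. Put $\beta_k=1/\rho_k$ and
$$\varphi(u,m)=m\big(\Phi_{1/m}(u)-J^*\big)\ge-L^2/4\qquad(u\in U_{ad},\ m>0).$$
Let $w_k$ realize $\Phi_{\rho_k}(v_k)$, and define
$$p_k=2\beta_k(v_k-w_k),\qquad\xi_k=2(v_{k-1}-v_k),\qquad g_k=J^*-F(w_k)-(p_k,v_k-w_k).$$
The optimality conditions are $p_k\in\partial F(w_k)$ and $(p_k-\xi_k,u-v_k)\ge0$ for $u\in U_{ad}$. Together with $m\|u-w\|^2\ge(p_k,u-w)-\|p_k\|^2/(4m)$, they give
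$$\varphi(u,m)\ge-mg_k+m(\xi_k,u-v_k)-\tfrac14\|p_k\|^2.$$
Equality holds at $(v_k,\beta_k)$. Therefore

$$\varphi(u,m)-\varphi(v_k,\beta_k)\ge(\beta_k-m)g_k+m(\xi_k,u-v_k). \tag{15}$$

Take $u=u^*\in U^*$, divide by $m$, and let $m\to\infty$. Since $\varphi(u^*,m)\le0$, we get

$$g_k\ge(\xi_k,u^*-v_k)=\|v_k-u^*\|^2-\|v_{k-1}-u^*\|^2+\|v_k-v_{k-1}\|^2. \tag{16}$$

Choose $c>0$ such that $m_k:=c(k+1)<\beta_k$ for all $k\ge1$. Set
$$\alpha_k=\frac c{\beta_k-m_{k-1}}\in(0,1),\qquad\lambda_k=\frac{(1-\alpha_k)m_{k-1}}{m_k},\qquad\mu_k=\alpha_km_{k-1}.$$
Then $1-\lambda_k=\alpha_k\beta_k/m_k$ and $1/m_k=\lambda_k/m_{k-1}+(1-\lambda_k)/\beta_k$. Define
$$x_0=v_0,\qquad x_k=\lambda_kx_{k-1}+(1-\lambda_k)v_k\in U_{ad}.$$

The function $\|w-u\|^2/r$ is jointly convex in $(w,u,r)$. Hence $\Phi_r(u)$ is jointly convex in $(u,r)$, which yields
$$\varphi(x_k,m_k)\le(1-\alpha_k)\varphi(x_{k-1},m_{k-1})+\alpha_k\varphi(v_k,\beta_k).$$
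Combining this with (15) at $(x_{k-1},m_{k-1})$, we find
$$\varphi(x_{k-1},m_{k-1})-\varphi(x_k,m_k)\ge cg_k+\mu_k\big(\|v_k-x_{k-1}\|^2-\|v_{k-1}-x_{k-1}\|^2\big).$$
Now $v_k-x_k=\lambda_k(v_k-x_{k-1})$, and monotonicity of $\{\beta_k\}$ gives
$$\mu_{k+1}\lambda_k^2\le\mu_{k+1}\lambda_k=\mu_k\frac{\beta_k-m_k}{\beta_{k+1}-m_k}\le\mu_k.$$
Consequently $E_k:=\varphi(x_k,m_k)+\mu_{k+1}\|v_k-x_k\|^2$ satisfies $E_{k-1}-E_k\ge cg_k$. By (16),
$$E_k+c\|v_k-u^*\|^2+c\|v_k-v_{k-1}\|^2\le E_{k-1}+c\|v_{k-1}-u^*\|^2.$$
Since $E_k\ge-L^2/4$, the increments are square summable and $E_k+c\|v_k-u^*\|^2$ converges. As $E_k$ does not depend on $u^*$, admissibility follows. ∎

**Proof of Theorem 1, case (C).** Lemmas 1 and 3 settle Method 1. For Method 2 it suffices to prove $\rho_k=O(1/k)$, because (C′) then gives $\sum e_k<\infty$.

Let $\tau_k=\|A\bar y_k-f-\bar u_k\|$. By (11),
$$D_k:=\Phi_{\rho_k}(\bar u_k)-J^*+L^2\rho_k/2\ge\tau_k^2/(2\rho_k).$$
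Inequality (9) with $z=u^*$ gives

$$D_k\le\|u_{k-1}-u^*\|^2-\|u_k-u^*\|^2+2Re_k+L^2\rho_k/2. \tag{17}$$

Next use (9) with $z=\bar u_{k-1}$, together with
$$\Phi_{\rho_k}(\bar u_{k-1})-\Phi_{\rho_{k-1}}(\bar u_{k-1})\le\Big(\frac1{\rho_k}-\frac1{\rho_{k-1}}\Big)\tau_{k-1}^2\le2\Big(\frac{\rho_{k-1}}{\rho_k}-1\Big)D_{k-1}.$$
Since $2t-1\le t^2$, this yields

$$D_k+\|\bar u_k-u_{k-1}\|^2\le(\rho_{k-1}/\rho_k)^2D_{k-1}+e_{k-1}^2. \tag{18}$$

For small $\rho$, consider the $N$ consecutive indices with $\rho/2<\rho_k\le\rho$, and suppose $N>1/\rho$. Averaging (17) over the first $\lceil1/\rho\rceil$ of them gives an index $k_0$ among these with $D_{k_0}=O(\rho)$. Multiply (18) by $\rho_k^2$ and sum over the indices $k>k_0$ of the block. The result is
$$\sum\|\bar u_k-u_{k-1}\|^2\le O(\rho)+O(N\rho^{2+2\nu}).$$
By (C), only $O(1/\rho)$ indices of the block are last substeps. For the others, (C′) gives $\|\bar u_k-u_{k-1}\|\ge\delta_i-\epsilon_i\ge c'\rho$ with a fixed $c'>0$. Hence $N=O(1/\rho)$.

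Summation over dyadic blocks gives $\#\{k:\rho_k\ge\rho\}=O(1/\rho)$. By monotonicity, $\rho_k=O(1/k)$. ∎

## 5. Examples of divergence

We now prove Theorem 2. In each example the penalized problems alternately favour the two ends of a segment of solutions. For related oscillating paths in convex optimization, see Bolte, Pauwels (2022).

Let $f=0$, and choose orthonormal $\psi_1,\dots,\psi_4\in C_0^\infty(\Omega)$. Write $(a,b,t,x)$ for $a\psi_1+b\psi_2+t\psi_3+x\psi_4$. The functionals $y\mapsto(Ay,\psi_l)$ extend continuously to $H_0^1(\Omega)$, so they may be used to define $C$.

Put $\sigma_j=(-1)^j$. It suffices to find, for every large $j$, an iterate with $\sigma_jt>1/4$, at times tending to infinity. All $s(i)$ are finite by Proposition 2, whose proof does not use (3).

### 5.1. No state constraints: part (a)

Let $G=Y$, $Q=\begin{pmatrix}2&1\\1&2\end{pmatrix}$ and $p=(0,9)^T$. In the coordinates of $\operatorname{span}\{\psi_1,\psi_2\}$, set
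$$Cy=Q^{1/2}\big((Ay,\psi_1),(Ay,\psi_2)\big)^T,\qquad\kappa_d=-Q^{-1/2}p.$$
Then $\Phi_r$ depends only on $(a,b)$, and its gradient is
$$g=2(I+rQ)^{-1}\big(Q(a,b)^T+p\big).$$
On the parabola $b=a^2$, the function $g_1+2ag_2$ vanishes at $(a,r)=(0,0)$. Its partial derivatives there are $40$ and $-18$. It therefore has a zero $a_r=\frac9{20}r+O(r^2)$. For small $r$ we have $r/3\le a_r\le r/2$, and the gradient at $(a_r,a_r^2)$ satisfies

$$g\cdot(a-a_r,\,a^2-a_r^2)=g_2(a-a_r)^2,\qquad g_2\ge16. \tag{19}$$

Start with $\eta_0=1$. Given $\eta_j$, choose a finite interval $W_j$ of indices, later than all previous ones, with $\sum_{W_j}r_i^2>216$. Take it so late that the preceding estimates hold and $a_{r_i}\le\eta_j/2$ on $W_j$. Put $\eta_{j+1}=\frac12\min_{W_j}a_{r_i}$. Define
$$U_{ad}=\overline{\operatorname{conv}}\,\{(a,a^2,\sigma_j,0):\ \eta_{j+1}<a\le\eta_j,\ j\ge0\}.$$

Let $r=r_i$ with $i\in W_j$, and let $z=(a_r,a_r^2,\sigma_j,0)\in U_{ad}$. Every generating point with $t\ne\sigma_j$ has $|a-a_r|\ge a_r/2$. By (19), the affine inequality
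$$g\cdot(a-a_r,\,b-a_r^2)\ge2a_r^2(1-\sigma_jt)$$
holds at all generating points, and hence on $U_{ad}$. By convexity, its left side is at most $\Phi_r(u)-\Phi_r(z)$.

Apply (10) with $\lambda=1$ and $\hat z=(0,0,\sigma_j,0)$. Every substep ending with $\sigma_jt\le1/4$ decreases $\|u-\hat z\|^2$ by at least
$$\tfrac32a_r^2-a_r^2-a_r^4\ge r^2/36.$$
Since $\|u-\hat z\|^2\le6$ on $U_{ad}$, this cannot happen throughout $W_j$. ∎

### 5.2. State constraints: parts (b) and (c)

From now on, let
$$G=\{y:(Ay,\psi_1)\le0\},\qquad Cy=(Ay,\psi_2)\psi_2,\qquad\kappa_d=-\psi_2.$$
With $a_+=\max\{a,0\}$ we have

$$\Phi_r(a,b,t,x)=\frac{a_+^2}r+\frac{(1+b)^2}{1+r}. \tag{20}$$

Put $\omega_j=1/(j+1)!$ for $j\ge1$. We shall choose numbers $0<\eta_j\le\omega_j^4$ with $\eta_{j+1}\le\eta_j^2$, and continuous concave functions $\chi_j\ge0$ on $[-1,1]\times[0,1]$. Given these, define
$$q(a,t,x)=x^4+\sum_j\omega_j\big(a-\eta_j^2-\chi_j(t,x)\big)_+,$$
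$$U_{ad}=\{|a|\le1,\ |t|\le1,\ 0\le x\le1,\ q(a,t,x)-a\le b\le3\}.$$
The function $q$ is continuous and convex, and $x^4\le q\le x^4+a_+$. Thus $U_{ad}$ is compact and convex, and $\tilde u=(-1,1,0,0)$ satisfies (3). Moreover, $J^*=1$ and $U^*=\{(0,0,t,0):|t|\le1\}$.

**Lemma 4.** *Let $\eta_j^{49/48}\le r\le\eta_j$, $0\le\hat x\le\eta_j^{1/3}$ and $\chi_j(\sigma_j,\hat x)\ge r$. Put $\hat z=(0,0,\sigma_j,\hat x)$. If $v\in U_{ad}$ and $u=T_rv=(a,b,t,x)$, then*

$$2\omega_j\big(r-\chi_j(t,x)\big)_+\le\min\big\{\|v-\hat z\|^2-\|u-\hat z\|^2,\ 2R\|u-v\|\big\}+o(\omega_jr) \tag{21}$$

*as $j\to\infty$, uniformly in $r$, $\hat x$ and $v$.*

**Proof.** Let $\tilde r=r/(1+r)$ and $q_0=q(\tilde r,\sigma_j,\hat x)$. The terms of the series with index at most $j$ vanish at this point. Hence
$$q_0\le\eta_j^{4/3}+2\omega_{j+1}r=o(\omega_jr).$$
For $z=(\tilde r,q_0-\tilde r,\sigma_j,\hat x)\in U_{ad}$ it follows that
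$$(1+r)\Phi_r(z)=1-\tilde r+o(\omega_jr),\qquad\|z-\hat z\|^2=O(r^2)=o(\omega_jr).$$
For $\theta\in\{0,\omega_j\}$ we have $b\ge-a+\theta(a-\eta_j^2-\chi_j)$, where $\chi_j=\chi_j(t,x)$. Using $(1+b)^2\ge1+2b$, we get
$$\begin{aligned}(1+r)\Phi_r(u)&\ge1+a_+^2/\tilde r-2(1-\theta)a-2\theta(\eta_j^2+\chi_j)\\&\ge1-(1-\theta)^2\tilde r-2\theta(\eta_j^2+\chi_j)\\&=1-\tilde r+2\theta(r-\chi_j)+o(\omega_jr).\end{aligned}$$
Thus $\Phi_r(u)-\Phi_r(z)\ge2\omega_j(r-\chi_j)_+-o(\omega_jr)$. Now apply (9), and (10) with $\lambda=1$. ∎

In particular, for large $j$,

$$r-\chi_j(t,x)\ge r/10\quad\Longrightarrow\quad\|u-\hat z\|^2\le\|v-\hat z\|^2-\omega_jr/10. \tag{22}$$

**Proof of part (c).** Take $\chi_j=\eta_j(1+\sigma_jt)/2$ and $\hat x=0$.

Let $\{r_i\}$ be nonincreasing with $\sup i\,r_i=\infty$. The sums $\sum_{0.9\eta<r_i\le\eta}r_i$ are unbounded as $\eta\to0$. Otherwise a geometric summation would give $\#\{i:r_i\ge\eta\}=O(1/\eta)$, and hence $r_i=O(1/i)$. Choose $\eta_j$ so that the corresponding sum is at least $j/\omega_j$.

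The substeps with $0.9\eta_j<r_i\le\eta_j$ are consecutive. If all of them ended with $\sigma_jt\le1/4$, then (22) would decrease $\|u-\hat z\|^2$ by at least $j/10$. This is impossible for large $j$.

If instead $\inf\delta_i/r_i=0$, choose $\eta_j=r_{i_j}$ with $\delta_{i_j}\le\omega_j\eta_j/j$. At the last substep of Step $i_j$, inequality (21) gives $\omega_j\eta_j(1-\sigma_jt)=o(\omega_j\eta_j)$. Hence $\sigma_jt\to1$. ∎

**Proof of part (b).** We construct the instance first, and then the order of the parameters.

*The instance.* Set aside an infinite summable subsequence of $\{r_i\}$, called the *reserve*. Each interval $(\rho^2,\rho]$ is covered by a fixed number of intervals $(\eta^{49/48},\eta]$. Since (B) fails, we can therefore choose $\eta_j<\min\{r_1,\dots,r_j\}$ so that the non-reserve terms in
$$I_j=(\eta_j^{49/48},\eta_j]$$
have sum at least $j/\omega_j$. The intervals $I_j$ are disjoint. Take the concave functions
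$$\chi_j(t,x)=\eta_j^{23/24}\,x^{1/8}\Big(\frac{1+\sigma_jt}2\Big)^{7/8}.$$

*Resets.* We claim that from any control $(a,b,t,x)\in U_{ad}$, finitely many unused reserve terms lead arbitrarily close to $(0,0,t,0)$.

To see this, consider one step $u=T_rv=(a,b,t,x)$, and let $t_v$ be the third coordinate of $v$. By (9) and (20), $a_+^2\le r(1+R^2)$. Replace $t$ by $t_v$, and $b$ by $\max\{b,q(a,t_v,x)-a\}\le b+a_+$. The new point lies in $U_{ad}$, and $\Phi_r+\|\cdot-v\|^2$ changes by at most $\text{const}\cdot a_+-(t-t_v)^2$. Minimality of $u$ gives
$$|t-t_v|\le\text{const}\cdot r^{1/4}.$$
Now take an infinite sequence of unused reserve terms with $\sum r^{1/4}$ arbitrarily small. By Theorem 1, case (B), the resulting controls converge to a point of $U^*$, and $t$ changes arbitrarily little. The convergence is in norm, since $U_{ad}$ is finite-dimensional. Stopping after finitely many steps proves the claim.

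*The order.* Phase $j$ begins by using $r_j$, if it is still unused. Then divide the non-reserve terms of $I_j$ into groups $0.9\rho<r_i\le\rho$, where $\rho=0.9^l\eta_j\in I_j$ and $l=0,1,\dots$ To each group assign
$$\hat x=(\rho/\eta_j)^8\,\eta_j^{1/3}\in[\eta_j^{1/2},\eta_j^{1/3}].$$
Then $\chi_j(\sigma_j,\hat x)=\rho$, so Lemma 4 applies to all terms of the group.

Process the groups one after another, in *runs*. A run uses terms of the current group until $x>3\hat x$ or the group is exhausted. Before each run, perform a reset that achieves $x\le\hat x$. Make the resets so accurate that their total increase of
$$V=a^2+b^2+(1-\sigma_jt)^2$$
during the phase is at most $1$. Each phase is finite, and every $r_i$ is used exactly once. This defines a rearrangement.

*Divergence.* Let $j$ be large, and suppose that $\sigma_jt\le1/4$ throughout phase $j$. Note that $\|u-\hat z\|^2=V+(x-\hat x)^2$.

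If a step of a run ends with $x\le3\hat x$, then
$$\chi_j(t,x)\le3^{1/8}(5/8)^{7/8}\rho<0.8\rho,$$
so (22) applies. If it ends with $x>3\hat x$, then by (21) the squared distance to $\hat z$ increases by at most $o(\omega_jr)$. This is at most $\hat x^2-\omega_jr/10$, because $r\le\hat x^2$.

The term $(x-\hat x)^2$ is at most $\hat x^2$ at the start of a run, and it exceeds $4\hat x^2$ when $x>3\hat x$. Hence a run ending with $x>3\hat x$ decreases $V$ by at least $\frac{\omega_j}{10}\sum r$, the sum being taken over the run. Any other run does so up to an error $\hat x^2$, and there is at most one such run per group. These errors total at most $\sum_l0.9^{16l}<2$.

Since $0\le V\le14$, we obtain $j/10\le14+1+2$. This is false for large $j$. ∎

### 5.3. No Slater point: part (d)

Keep (20), and put $b_j=2^{-j}$ and $a_0=1$. Given $a_{j-1}$, choose an interval $W_j$ of more than $192/b_j$ indices, later than all previous ones, on which $r_i\le a_{j-1}^2b_j/32$. Then choose $0<a_j\le a_{j-1}/2$ with $2a_j^2/r_i\le b_j/32$ on $W_j$. Let
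$$z_j=(a_j,-b_j,\sigma_j,0),\qquad U_{ad}=\overline{\operatorname{conv}}\,\{z_j:j\ge1\}.$$
The controls $(0,0,\pm1,0)$ are feasible.

The affine inequality
$$b+b_j+a/a_{j-1}\ge\tfrac14b_j(1-\sigma_jt)$$
holds at every $z_l$, and hence on $U_{ad}$. Combine it with $(1+b)^2\ge(1-b_j)^2+2(1-b_j)(b+b_j)$ and $a^2/r-2a/a_{j-1}\ge-r/a_{j-1}^2$. For $u\in U_{ad}$ this gives
$$(1+r)\big(\Phi_r(u)-\Phi_r(z_j)\big)\ge\tfrac14b_j(1-\sigma_jt)-\frac r{a_{j-1}^2}-\frac{2a_j^2}r.$$
By (9), each substep in $W_j$ ending with $\sigma_jt\le1/4$ decreases $\|u-z_j\|^2$ by at least $b_j/32$. Since $\|u-z_j\|^2\le6$, this cannot happen throughout $W_j$. Theorem 2 is proved. ∎
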